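# Polytopes beat simplices: the exact limiting risk of NNK interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative kernel regression (NNK) predicts by interpolating the labels on a polytope of training points around the query. Shekkizhar and Ortega stated a risk bound for NNK in which the Bayes risk is multiplied by $2/(\mathbb E\hat k+1)$, where $\hat k$ is the number of selected neighbors. From it they derived a limiting excess risk of at most the Bayes risk. We determine the limit for smooth isotropic kernels. For every input distribution with a density in dimension $d$, the excess risk converges to a universal constant times the Bayes risk. For the Gaussian kernel this constant is $(8+o(1))/d^2$, and NNK keeps about $d^2/4$ neighbors. This improves by a factor of order $d$ on the guarantee $2/(d+2)$ for simplicial interpolation. We also find the sharp asymptotics, of order $1/d$, for all other smooth Gaussian scale mixtures and for powers of the cosine kernel.

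## I. Introduction

A predictor that fits noisy training labels exactly can still perform well on new data. For a local interpolation rule, the cost of doing so is measured by its *noise coefficient*, the limiting ratio of excess risk to Bayes risk. The nearest neighbor rule has coefficient $1$. Belkin, Hsu and Mitra [1] bounded the coefficient of Delaunay interpolation by $2/(d+2)$, so overfitting becomes less harmful as the dimension grows. Rules with singular weights can be consistent and even minimax optimal [1], [2], but they average an unbounded number of labels.

NNK [3] selects its neighbors by non-negative least squares in kernel space. The main theorem of the DeepNNK paper of Shekkizhar and Ortega [4, Theorem 1] bounds its excess risk by an extrapolation term, two smoothness terms, and $2/(\mathbb E\hat k+1)$ times the Bayes risk. Its corollary bounds the noise coefficient by $1$.

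That analysis leaves the true coefficient open, for three reasons. First, the extrapolation term is the probability of falling outside the convex hull of the training data in kernel space. Unit vectors are extreme points of the unit ball, so this term equals $1$ for a normalized injective feature map and a continuous input distribution. Second, the factor $2/(\mathbb E\hat k+1)$ rests on a Dirichlet law for the weights, which is asserted without proof. Third, the corollary takes $\hat k\to1$, which we show is false for the kernels studied here. Later work relates NNK neighborhoods to dimension experimentally [5]. We know of no result that evaluates either $\hat k$ or the limiting risk.

In this paper we evaluate both. We replace the bound by an exact limit, which needs no smoothness of the regression function and no condition on the shape of the support. We then prove that the formula $2/(\hat k+1)$ is correct to first order in high dimension, and we compute $\hat k$. With the Gaussian kernel, the coefficient $1$ of [4] and the coefficient $2/(d+2)$ of [1] improve to $(8+o(1))/d^2$, while the number of neighbors stays bounded as the sample grows.

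Several ideas come from earlier work. The local expansion is a constrained version of the flat limit of kernel interpolation [6]. The limiting problem resembles the variational description of Delaunay interpolation [7], with an empty ellipsoid in place of an empty ball. The volume of this ellipsoid obeys a gamma law of the kind studied in [8]. Reading the dimension of an active face from a divergence is familiar from Stein's formula [9], and inserting one point to study its weight is the cavity method [10]. We combine these ideas with the invariance of the Poisson process under volume preserving linear maps.

## II. Preliminaries and Background

### A. Statistical Setup

Let $d\ge2$, and let the input space be $\mathbb R^d$ or the sphere $\mathbb S^d$. The inputs may be the features of a fixed neural network. The training pairs $(x_i,y_i)$, $i\le N$, and the test pair $(X,Y)$ are i.i.d., with $Y\in[0,1]$. Write
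$$\eta(x)=\mathbb E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{var}(Y\mid X=x),\qquad \bar\sigma^2=\mathbb E(Y-\eta(X))^2 .$$
Thus $\bar\sigma^2$ is the Bayes risk, and the excess risk of $\hat\eta$ is $\mathbb E(\hat\eta(X)-\eta(X))^2$. Matrices carry the Frobenius inner product and norm.

### B. Smooth Isotropic Kernels

Let $\mathcal K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi(x)\|=1$. For a symmetric $d\times d$ matrix $M$ and $\rho\ge0$, put
$$J(M)=\|M\|^2+\rho(\operatorname{tr}M)^2 .$$

**Definition 1.** The kernel has *type* $\rho$ if every point is the origin of smooth local coordinates $y$ in which
$$\phi(y)=\phi(0)+\Lambda_1y+\Lambda_2(yy^\top)+o(|y|^2).\tag{1}$$
Here $\Lambda_1,\Lambda_2$ are linear and $\Lambda_1$ is injective. Moreover, the component $\Lambda$ of $\Lambda_2$ orthogonal to $\phi(0)$ and to the range of $\Lambda_1$ satisfies $\|\Lambda M\|^2=c_0J(M)$ for some $c_0>0$.

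*Gaussian scale mixtures.* Let $\mathcal K=\mathbb E\,e^{-\zeta|x-x'|^2/2}$, where $\zeta\ge0$ and $0<\mathbb E\zeta^2<\infty$. Take $\phi(y)=e^{i\sqrt\zeta Z^\top y}$, with $Z$ standard normal, in complex $L^2$ regarded as a real Hilbert space. Dominated convergence gives (1), and $\|\Lambda M\|^2=\frac14\operatorname{var}(\zeta Z^\top MZ)$. Hence
$$\rho=\frac{\operatorname{var}\zeta}{2\,\mathbb E\zeta^2}\in[0,\tfrac12).$$
So $\rho=0$ exactly for the Gaussian kernel, at any bandwidth. For the Matérn kernel of smoothness $\nu>2$, the variable $1/\zeta$ is gamma with shape $\nu$, and $\rho=1/(2\nu-2)$.

*Powers of the cosine kernel of [4].* On $\mathbb S^d$ let $\mathcal K=((1+x^\top x')/2)^r$ for an integer $r\ge2$. In stereographic coordinates,
$$\mathcal K=\frac{(1+2y^\top y'+|y|^2|y'|^2)^r}{(1+|y|^2)^r(1+|y'|^2)^r}.$$
Grouping the numerator by degree gives mutually orthogonal homogeneous features. The kernels of degrees one and two are $2r\,y^\top y'$ and $2r(r-1)(y^\top y')^2+r|y|^2|y'|^2$. Hence $\rho=1/(2r-2)$.

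### C. Non-Negative Kernel Regression (NNK)

Given the indices $\mathcal N_k(x)$ of the $k$ nearest neighbors of $x$, NNK computes
$$\theta\in\arg\min_{\theta\ge0}\Big\|\phi(x)-\sum_{i\in\mathcal N_k(x)}\theta_i\phi(x_i)\Big\|^2,\qquad \hat w_i=\frac{\theta_i}{\sum_j\theta_j},\qquad \hat\eta(x)=\sum_i\hat w_iy_i .$$
This is the normalized estimator of [4], and $\hat k$ is its number of nonzero weights. Ties are resolved measurably without using labels. If $\theta=0$, we use the nearest neighbor.

## III. Local Polytope Interpolation

Near a typical query, the rescaled sample looks like a Poisson process. We first describe the problem that NNK solves at this scale. All proofs are in the supplementary material.

Normalize volume so that the unit ball has volume one, and let $\Pi$ be a unit rate Poisson process on $\mathbb R^d$. Over probability weights $w$ on $\Pi$ with finite second moment, consider
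$$\min\ J(M(w))\quad\text{subject to}\quad\sum_{u\in\Pi}w_uu=0,\qquad\text{where } M(w)=\sum_{u\in\Pi}w_uuu^\top .\tag{2}$$

**Proposition 1.** Almost surely, (2) has a unique solution $w$. Its support $S$ has size $m$ with $d+1\le m\le d(d+3)/2$. There is an open ellipsoid $E$ that contains the origin, contains no point of $\Pi$, and satisfies $S=\Pi\cap\partial E$.

Define $V_d(\rho)=\mathbb E\sum_{u\in S}w_u^2$. It lies strictly between $0$ and $1$.

### A. The exact limiting risk

**Theorem 1.** Assume that

1. $X$ has a density;
2. $\mathcal K$ is a fixed kernel of type $\rho$;
3. $k\to\infty$ and $k/N\to0$.

Then $\hat k$, evaluated at $X$, converges in distribution to $m$, and
$$\lim_{N\to\infty}\mathbb E(\hat\eta(X)-\eta(X))^2=V_d(\rho)\,\bar\sigma^2 .$$

*Remark 1.* The coefficient does not depend on the data distribution, the bandwidth or the growth rate of $k$. Since $V_d(\rho)<1$, the theorem strictly improves the limiting bound of [4] for these kernels in every dimension $d\ge2$. It also removes the Hölder and polytope assumptions made there.

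### B. The number of neighbors and the noise coefficient

**Theorem 2.** Fix $\rho\in[0,\frac12]$ and let
$$\kappa=d+1+\frac{(d-1)(d+2)}{4+2\rho d}.$$
As $d\to\infty$, we have $m=\kappa\,(1+O(d^{-1/4}))$ with probability at least $1-d^{-10}$, and
$$V_d(\rho)=\frac{2+o(1)}{\kappa+1}.$$
For the Gaussian kernel, $V_d(0)=8d^{-2}\,(1+O(d^{-1/8}))$.

To first order in $d$, this gives the following values.

| Rule | Neighbors | Noise coefficient |
|---|---|---|
| NNK, bound in [4] | taken to be $1$ | $\le1$ |
| Simplicial interpolation [1] | $d+1$ | $\le2/(d+2)$ |
| NNK, $r$-th power of the cosine kernel | $rd$ | $2/(rd)$ |
| NNK, Matérn kernel with $\nu>2$ | $\nu d$ | $2/(\nu d)$ |
| NNK, Gaussian kernel | $d^2/4$ | $8/d^2$ |

*Remark 2.* Convex weights on $d+1$ points have sum of squares at least $1/(d+1)$. A simplex chosen without the labels therefore cannot reach order $d^{-2}$. Among fixed smooth Gaussian scale mixtures, only the Gaussian kernel reaches it.

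We now turn to classification. Let $Y\in\{0,1\}$, $\hat f=\mathbb I(\hat\eta>1/2)$ and $f^*=\mathbb I(\eta>1/2)$.

**Corollary 2.1.** Under the assumptions of Theorem 1,
$$\limsup_{N\to\infty}\big[P(\hat f(X)\ne Y)-P(f^*(X)\ne Y)\big]\le2\bar\sigma\sqrt{V_d(\rho)} .$$
For the Gaussian kernel the right side is $(4\sqrt2+o(1))\,\bar\sigma/d$.

*Remark 3.* The corresponding bounds without a margin condition are $2\bar\sigma$ in [4] and $\bar\sigma\sqrt{8/(d+2)}$ in [1].

## IV. Discussion and Future Work

A single number $\rho$, read from the second order expansion of the feature map, determines how many neighbors NNK keeps and how much label noise reaches its predictions. Two limitations suggest further questions.

- Our results take $N\to\infty$ first and then $d\to\infty$. We give no rate in $N$ and no closed form for $V_d(\rho)$ at fixed $d$.
- The bound in [4] is stated for arbitrary kernels. Definition 1 excludes rough kernels and the first power of the cosine kernel. Data on a general curved manifold would also require an anisotropic version of $J$.

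## Supplementary Material

We use three standard results.

- **Mecke formula** [11]. For $H\ge0$, the expected sum of $H(u_1,\dots,u_n,\Pi)$ over tuples of distinct points of $\Pi$ equals $\int\mathbb E H(u_1,\dots,u_n,\Pi\cup\{u_1,\dots,u_n\})\,du_1\cdots du_n$.
- **Concentration** [12]. Let $H$ be a $1$-Lipschitz function, in the Euclidean product metric, of any number of independent uniform unit vectors in $\mathbb R^d$. Then $P(|H-\mathbb EH|>t)\le2e^{-dt^2/C}$ for an absolute constant $C$.
- **Marchenko–Pastur law** [13]. Let $\Omega$ have $n$ independent uniform unit columns in $\mathbb R^d$, with $n/d\to\alpha>1$. The spectral distribution of $\Omega\Omega^\top$ converges in probability to a law $\mathrm{MP}_\alpha$ on $(0,\infty)$ with $\int x^{-1}d\mathrm{MP}_\alpha=1/(\alpha-1)$.

### A. Proof of Proposition 1

Call a locally finite set *generic* if

- its convex hull is $\mathbb R^d$;
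- the vectors $(1,u,uu^\top)$ of any $(d+1)(d+2)/2$ of its points are linearly independent;
- the origin is not in the affine hull of any $d$ of its points.

Almost surely $\Pi$ is generic, and invertible linear maps preserve this property.

*Existence.* A minimizing sequence has bounded second moments. A pointwise convergent subsequence therefore keeps mass one and mean zero. Its limit is optimal by Fatou's lemma, because $J$ is increasing on the positive semidefinite cone. The optimal matrix $M$ is unique by strict convexity. Write
$$QM=M+\rho(\operatorname{tr}M)I,\qquad A=QM,\qquad J_*=\langle A,M\rangle>0 .$$

*The ellipsoid.* The infimum of $\langle A,M(w)\rangle$ over probability weights with mean $y$ is a finite convex function of $y$. By first order optimality it equals $J_*$ at $y=0$. A subgradient $-b$ at $0$ gives
$$q(u):=u^\top Au+b^\top u-J_*\ge0\qquad(u\in\Pi).\tag{3}$$
Every minimizer has $\sum w_uq(u)=0$, so it is supported on the zeros of $q$. By genericity, $\Pi$ contains at most $d(d+3)/2$ such zeros, and their vectors $(1,u,uu^\top)$ are independent. Hence $w$ is unique.

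By Carathéodory's theorem and genericity, $S$ spans $\mathbb R^d$ affinely. Thus $m\ge d+1$, $A\succ0$, and $q$ is determined by $S$. Set $E=\{q<0\}$.

Conversely, a feasible $w$ that satisfies (3), with its own $A$ and $J_*$ and some $b$, is optimal by convexity. So a finite set is the support exactly when its own problem has a solution with full support and no other point of $\Pi$ lies in its ellipsoid. The Mecke formula then gives:

**(P1)** Given $S$, the set $\Pi\setminus S$ is a unit rate Poisson process outside $E$.

In particular $q>0$ on $\Pi\setminus S$ almost surely. ∎

We record two consequences. Let $v=\operatorname{vol}E$. For generic $\Pi\subset\Pi'$, the two solutions agree if and only if $\Pi'$ misses $E(\Pi)$, and also if and only if $S(\Pi')\subset\Pi$. Form $\Pi'$ by adding an independent Poisson process of rate $t$. Since (2) is invariant under dilation, the two descriptions give $\mathbb Ee^{-tv}=\mathbb E(1+t)^{-m}$. Therefore:

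**(P2)** The volume $v$ has the law of a sum of $m$ standard exponential variables, independent of each other and of $m$. In particular $\mathbb Ev^2=O(d^4)$.

Next, given $\Pi$, let $U$ be uniform in $E$, and let $a$ be the weight of $U$ in the solution for $\Pi\cup\{U\}$. An added point gets positive weight exactly when it lies in $E$. The Mecke formula gives:

**(P3)** For $H\ge0$, $\ \mathbb E\sum_{u\in S}H(u,w_u)=\mathbb E[v\,H(U,a)]$.

### B. Proof of Theorem 1

**Lemma 1.** Fix $\Pi$ as in Proposition 1, coordinates as in (1), and $T$ with $\bar E\subset\{|u|<T\}$. There are $\varepsilon_0,\delta_0>0$ and positive vectors $\theta^\varepsilon\in\mathbb R^S$, with $\theta^\varepsilon\to w$ as $\varepsilon\to0$, such that the following holds. If $\varepsilon<\varepsilon_0$ and $\mathcal C$ is a finite set with
$$S\subset\mathcal C\subset\Pi\cup\{|u|>T\},\qquad \max_{u\in\mathcal C}|\varepsilon u|\le\delta_0,$$
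then $\theta^\varepsilon$, extended by zero, is the unique NNK solution at the origin with candidates $\varepsilon\mathcal C$.

*Proof.* For signed $\theta\in\mathbb R^S$, the residual is
$$e(\theta)=\sum_{u\in S}\theta_u\phi(\varepsilon u)-\phi(0)=\Big(\sum\theta_u-1\Big)\phi(0)+\varepsilon\Lambda_1\sum\theta_uu+\varepsilon^2\Lambda_2M(\theta)+o(\varepsilon^2)|\theta| .$$
Since $\|\phi\|=1$, the vector $\phi(0)$ is orthogonal to the range of $\Lambda_1$. So $(t,y,M)\mapsto t\phi(0)+\Lambda_1y+\Lambda_2M$ is injective. The map $\theta\mapsto(\sum\theta_u,\sum\theta_uu,M(\theta))$ is also injective. Hence the vectors $\phi(\varepsilon u)$, $u\in S$, are independent for small $\varepsilon$. Let $\theta^\varepsilon$ be the unconstrained minimizer of $\|e(\theta)\|$.

As $S$ spans affinely, an $O(\varepsilon)$ change of $w$ cancels $\varepsilon^2(\Lambda_2-\Lambda)M$. Thus $\|e(\theta^\varepsilon)\|\le\varepsilon^2(\|\Lambda M\|+o(1))$. By the two injectivity statements, $\theta^\varepsilon$ is bounded, and each of its limit points $\theta^*$ has mass one and mean zero.

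Projecting away from $\phi(0)$ and the range of $\Lambda_1$ gives $J(M(\theta^*))\le J_*$. Since $w$ is positive on $S$, it is also the unique minimizer among signed feasible weights on $S$. Therefore $\theta^\varepsilon\to w$. The projection of $e(\theta^\varepsilon)/\varepsilon^2$ then tends to $\Lambda M$, and the norm bound gives $e(\theta^\varepsilon)/\varepsilon^2\to\Lambda M$.

By (1), there is an affine function $l_\varepsilon$ such that
$$\frac{\langle e(\theta^\varepsilon),\phi(\varepsilon u)\rangle}{c_0\varepsilon^4}=l_\varepsilon(u)+u^\top Au+o(1)|u|^2,$$
uniformly in $|\varepsilon u|\le\delta_0$ as $\varepsilon,\delta_0\to0$. The left side vanishes on $S$, so $l_\varepsilon(u)\to b^\top u-J_*$. The left side is therefore $q(u)+o(1)(1+|u|^2)$.

The ratio $q(u)/(1+|u|^2)$ has a positive lower bound on $(\Pi\setminus S)\cup\{|u|>T\}$. So the inner product is strictly positive on $\mathcal C\setminus S$. These are the optimality conditions for NNK. Their strictness and the independence on $S$ give uniqueness. ∎

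*Proof of Theorem 1.* Let $f$ be the density. Fix a Lebesgue point $x$ of $f$, $\eta$ and $\sigma^2$ with $f(x)>0$. Such points have full probability. In the coordinates at $x$, choose $\varepsilon$ with $N\varepsilon^df(x)=1$.

On every ball $\{|u|\le T\}$, the intensity of the sample rescaled by $1/\varepsilon$ converges to $1$ in $L^1$. By Poisson approximation, the rescaled sample can be coupled to agree with $\Pi$ on this ball with probability tending to one. Assumption 3 ensures, again with probability tending to one, that the candidates include all these points and lie within $o(1)$ of $x$.

Apply Lemma 1 and then let $T\to\infty$. We find that $(\hat k,\sum\hat w_i^2)$ converges in distribution to $(m,\sum w_u^2)$, and that the selected neighbors lie within $O_P(\varepsilon)$ of $x$.

Given the inputs, the mean squared error at $x$ is
$$\Big(\sum_i\hat w_i(\eta(x_i)-\eta(x))\Big)^2+\sum_i\hat w_i^2\sigma^2(x_i).$$
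By the Lebesgue point property, the expected sum of $|\eta(x_i)-\eta(x)|+|\sigma^2(x_i)-\sigma^2(x)|$ over the sample points within $T\varepsilon$ of $x$ tends to zero. Hence the display equals $\sigma^2(x)\sum\hat w_i^2+o_P(1)$. It is bounded, so its mean tends to $V_d(\rho)\sigma^2(x)$. Dominated convergence in $x$ gives both claims. ∎

### C. Proof of Theorem 2

Write $\ell=\log d$. A statement holds *with high probability* (w.h.p.) if, for each fixed $\lambda$, it holds with probability at least $1-d^{-\lambda}$ for large $d$. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\lambda$ and $\rho$, but not on $d$.

Let $\mathrm{Sym}_0$ be the space of traceless symmetric matrices, of dimension $D=(d-1)(d+2)/2$. Let $\pi$ be the orthogonal projection onto it. By rotation invariance, any orthonormal basis $(H_i)$ of $\mathrm{Sym}_0$ satisfies
$$\sum_iH_i^2=(D/d)\,I.\tag{4}$$
Put
$$\gamma=1+\rho d\le d,\qquad G=\frac{dM}{\operatorname{tr}M}-I,\qquad g=\|G\|\le d,\qquad F=G/\gamma .$$
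Then $\kappa=d+1+D/(1+\gamma)$. The operator $Q$ is the identity on $\mathrm{Sym}_0$ and multiplies $I$ by $\gamma$. Finally, write $q(u)=(u-c)^\top A(u-c)-R^2$, so that $R^2=J_*+c^\top Ac$.

We first show that $E$ is nearly round and count its contact points. We then bound the weight of an inserted point.

**Lemma 2.** W.h.p.,
$$g^2\lesssim\gamma\ell,\qquad c^\top Ac\lesssim R^2\ell/d,\qquad R^2=\frac\gamma d\,(1+O(\ell/d)),$$
and $A/R^2$ equals $I+F$ times a scalar $1+O(\ell/d)$.

*Proof.* We have
$$A=\frac{\gamma\operatorname{tr}M}{d}(I+F),\qquad J_*=\frac{\gamma(\operatorname{tr}M)^2}{d}\Big(1+\frac{g^2}{\gamma d}\Big).$$
Since $(\det A)^{1/d}\le\operatorname{tr}A/d$,
$$v^{2/d}=\frac{R^2}{(\det A)^{1/d}}\ge\frac{R^2}{J_*}\cdot\operatorname{tr}M\cdot\Big(1+\frac{g^2}{\gamma d}\Big).$$
By (P2), $v^{2/d}\le1+O(\ell/d)$ w.h.p. Also $\operatorname{tr}M\ge\min_{u\in\Pi}|u|^2\ge1-O(\ell/d)$ w.h.p. The other two factors are at least one. So all three factors are $1+O(\ell/d)$, which gives every claim. ∎

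**Lemma 3.** W.h.p., both $m$ and $v$ equal $\kappa\,(1+O(d^{-1/4}))$.

*Proof.* Let $j=m-d-1$ and $W=(1+\gamma)j$. We show that $W$ is close to $D$.

*Step 1: dependence on a linear deformation.* For $h\in SL(d)$, the feasible weights for $h\Pi$ are those for $\Pi$. The problem for $h\Pi$ thus minimizes the positive definite form $M\mapsto J(hMh^\top)$ over a fixed convex set. Adding the variational inequalities at two values of $h$ shows that the minimizer is locally Lipschitz in $h$. The same then holds for $G(h\Pi)$.

Almost surely, the support of the solution for $h\Pi$ is $hS$ for all $h$ near $I$. Indeed, the signed solution on $hS$ and its multipliers are smooth in $h$. Positivity of the weights persists, and so does the positive lower bound on $q(u)/(1+|u|^2)$ off the support.

For $H\in\mathrm{Sym}_0$, differentiate along $h=e^{tH/2}$ at $t=0$, and write $\dot G=\mathcal LH$. By dilation we may take $\operatorname{tr}M=d$ in this computation, so that $M=I+G$ and $A=\gamma I+G$. Write $H\circ M=(HM+MH)/2$ and
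$$\mathcal T=\Big\{\sum_{u\in S}\alpha_uuu^\top:\ \sum\alpha_u=0,\ \sum\alpha_uu=0\Big\},\qquad\dim\mathcal T=j .$$
Feasibility gives $\dot M-H\circ M\in\mathcal T$. Optimality says $hA(h\Pi)h\perp\mathcal T$, which gives $Q\dot M+H\circ A\perp\mathcal T$.

Let $P$ be the orthogonal projection onto $Q^{1/2}\mathcal T$, and let $Y_H=Q^{1/2}\dot M$. The two conditions yield
$$Y_H=H-(1+\gamma)PH+Q^{1/2}(H\circ G)-P(Q^{1/2}+Q^{-1/2})(H\circ G).$$
The definition of $G$ gives $\mathcal LH=\pi Y_H-G\operatorname{tr}(Y_H)/(d\sqrt\gamma)$.

By (4) and $\gamma\le d$, the maps $H\mapsto Q^{\pm1/2}(H\circ G)$ have operator norm $O(g)$ and Hilbert–Schmidt norm $O(\sqrt d\,g)$. In particular $\|Y_H\|\lesssim d\|H\|$. Therefore
$$\mathcal LH=H-(1+\gamma)\pi PH+\pi(H\circ G)+\mathcal EH,\qquad\operatorname{rank}\mathcal E\le j+1,\qquad\|\mathcal E\|_{\rm HS}\lesssim\sqrt d\,g .$$
This gives the deterministic bound $\|\mathcal L\|_{\rm op}\lesssim d^{3/2}$.

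On $\mathrm{Sym}_0$, the trace of $\pi P$ lies in $[j-1,j]$. The map $H\mapsto\pi(H\circ G)$ has trace zero, by (4) and $\operatorname{tr}G=0$. On the event of Lemma 2, $|\operatorname{tr}\mathcal E|\lesssim\sqrt{(W+d)d\ell}$. On that event we conclude that
$$\operatorname{tr}\mathcal L=D-W+O(d^{-1/2}W+d^{3/2}\ell),\qquad\|\mathcal L\|_{\rm HS}^2\lesssim dW+d^2\ell .\tag{5}$$

*Step 2: a change of variables.* Give $SL(d)$ the right invariant metric $\|\dot hh^{-1}\|$. Since $h\Pi$ has the law of $\Pi$, Fubini's theorem shows that almost surely Step 1 applies at almost every $h$. Rotations conjugate $G$, so its derivative in a unit antisymmetric direction has norm at most $2d$. Hence $h\mapsto G(h\Pi)$ is globally $O(d^{3/2})$-Lipschitz.

Fix $t=\pm d^{-5/3}$ and define
$$Z(h)=\tfrac t2\,G(h\Pi),\qquad\Psi(h)=e^{Z(h)}h .$$
Note that $\|Z\|\le d^{-2/3}$. If $\Psi(h)=\Psi(h')$, then
$$\operatorname{dist}(h,h')=\operatorname{dist}(e^{-Z(h)},e^{-Z(h')})\lesssim\|Z(h)-Z(h')\|\lesssim d^{-1/6}\operatorname{dist}(h,h').$$
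So $\Psi$ is injective for large $d$.

The absolute Jacobian of $\Psi$ at $h$ depends only on $h\Pi$. Call it $\mathrm{Jac}(h\Pi)$. For a probability density $\chi$ on the group, the area formula gives $\int\chi(\Psi(h))\,\mathrm{Jac}(h\Pi)\,dh\le1$. Take expectations, use that $h\Pi$ has the law of $\Pi$, and use that Haar measure on $SL(d)$ is also left invariant. This gives
$$\mathbb E\,\mathrm{Jac}(\Pi)\le1.\tag{6}$$

*Step 3: the Jacobian.* The map $\Psi$ commutes with left multiplication by rotations. In right invariant coordinates, its differential is therefore the identity on antisymmetric matrices. Let $\mathcal A=[Z,\cdot\,]$. By the derivative formula for the matrix exponential, the differential sends $H\in\mathrm{Sym}_0$ to $e^{\mathcal A}H+t\,\frac{e^{\mathcal A}-1}{\mathcal A}\mathcal LH$. Since $\mathcal A$ exchanges symmetric and antisymmetric matrices,
$$\mathrm{Jac}(\Pi)=\Big|\det\nolimits_{\mathrm{Sym}_0}\Big(\cosh\mathcal A+t\,\frac{\sinh\mathcal A}{\mathcal A}\,\mathcal L\Big)\Big| .$$

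The operator in this determinant differs from $1+t\mathcal L$ by $O(t^2g^2)$ in operator norm. Whenever $\|\mathcal B\|_{\rm op}\le\frac12$, we have $\log|\det(1+\mathcal B)|\ge\operatorname{tr}\mathcal B-\|\mathcal B\|_{\rm HS}^2$. On the event of Lemma 2, (5) now gives
$$\log\mathrm{Jac}(\Pi)\ge t\operatorname{tr}\mathcal L-Ct^2\big(\|\mathcal L\|_{\rm HS}^2+d^2g^2\big)\ge t(D-W)-C'|t|\big(d^{-1/2}W+d^{3/2}\ell\big).$$
By (6) and Markov's inequality, $\log\mathrm{Jac}(\Pi)\le O(\ell)$ w.h.p. for both signs of $t$. Hence $|D-W|\lesssim d^{5/3}\ell+d^{-1/2}W$, and so $W=D(1+O(d^{-1/4}))$.

This proves the claim for $m$. The claim for $v$ follows from (P2) and a Chernoff bound, since $\kappa\ge d$. ∎

Recall the inserted point $U$ and its weight $a$ from (P3). Put $s=-q(U)>0$.

**Lemma 4.** Let $p$ be a polynomial of degree at most two, with quadratic part $y^\top By$ and $B$ symmetric. Suppose that $p=0$ on $S$, that $p(U)=1$, and that $q+2sp\ge0$ on $\Pi$. Then $a\le s\|B\|^2$.

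*Proof.* Let $w'$ be the solution for $\Pi\cup\{U\}$, and let $\Delta=M(w')-M$. The average of $q+2sp$ is at least $as$ under $w'$, and it is zero under $w$. Both sets of weights have mass one and mean zero, so $as\le\langle A+2sB,\Delta\rangle$.

Optimality of $w'$ gives $\langle Q(M+\Delta),\Delta\rangle\le0$, and hence $\langle A,\Delta\rangle\le-\|\Delta\|^2$. Thus
$$as\le2s\|B\|\|\Delta\|-\|\Delta\|^2\le s^2\|B\|^2 .\qquad∎$$

**Lemma 5.** If $\rho=0$, let $\beta=2$ and $\delta=d^{-1/4}$. If $\rho>0$, let $\beta=1/(1+2\rho)$ and fix any small $\delta>0$. W.h.p. over $(\Pi,U)$, some $p$ satisfies the hypotheses of Lemma 4 with $\|B\|^2\le(1+O(\delta))\beta$.

*Proof.* Put $\xi(y)=A^{1/2}(y-c)/R$, so that $q=R^2(|\xi|^2-1)$. The vector $\xi(U)$ is uniform in the unit ball and independent of $\Pi$. Let $\omega$ be its direction. W.h.p.,
$$|\xi(U)-\omega|\lesssim\ell/d,\qquad s\lesssim R^2\ell/d.\tag{7}$$
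Define
$$z(x)=\pi(xx^\top),\qquad\varphi(x)=(z(x),Lx)\in\mathrm{Sym}_0\oplus\mathbb R^d .$$
We take $L=0$ if $\rho=0$. Otherwise $L$ is a large constant chosen in Step 2, and constants in terms that vanish with $d$ may depend on it. Let $\pi_1,\pi_2$ be the projections onto the two summands.

*Step 1: the nearly active points.* Let $S'=\{y\in\Pi:|\xi(y)|^2\le1+d^{-5/4}\}$. By (P1), $|S'\setminus S|$ is conditionally Poisson with mean $O(vd^{-1/4})$. By Lemma 3, $|S'\setminus S|\lesssim\kappa d^{-1/4}$ w.h.p.

Let $\mathcal P$ be the projection onto the orthogonal complement of $\{\varphi(\xi(y)):y\in S'\}$. It depends on $\Pi$ only. The two components of $\varphi(\omega)$ are centered, uncorrelated, and have scalar covariances. Hence
$$\mathbb E_\omega\|\mathcal P\varphi(\omega)\|^2=\frac{1-1/d}{D}\operatorname{tr}(\mathcal P\pi_1)+\frac{L^2}{d}\operatorname{tr}(\mathcal P\pi_2).\tag{8}$$
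We have $\operatorname{tr}(\mathcal P\pi_1)\ge D-|S'|$. So the first term is at least $\frac12-O(d^{-1/4})$ if $\rho=0$, and at least $1-O(1/d)$ if $\rho>0$.

*Step 2: for $\rho>0$, the second term of (8) is at least $2\rho-\delta$ w.h.p.* Here Lemma 2 gives $\|F\|+|c|\lesssim\sqrt{\ell/d}$. On the unit sphere, the function $|c+(I+F)^{-1/2}\omega|^2$ is $O(\sqrt{\ell/d})$-Lipschitz. Its mean is $1+O(\ell/d)$, because $\operatorname{tr}F=0$. By concentration, $|U|^2=1+O(\ell/d)$ w.h.p. By (P3), (P2) and Cauchy–Schwarz, the same estimate holds w.h.p. for every point of $S$.

Consequently, w.h.p. $S$ lies among the $d^{O(1)}$ points of $\Pi$ nearest to the origin, and
$$\big|\xi(y)-y/|y|\big|\lesssim\sqrt{\ell/d}\qquad(y\in S).\tag{9}$$
The directions of those nearest points are independent and uniform. Their pairwise inner products are therefore $O(\sqrt{\ell/d})$ w.h.p.

For unit vectors, $\langle z(x),z(x')\rangle=(x^\top x')^2-1/d$. Since $m=O(d)$, the Gram matrix of the vectors $z(\xi(y))$, $y\in S$, is within $O(\ell)$ of the identity in Frobenius norm. So there is a subspace $\mathcal U\subset\mathbb R^S$ of codimension $O(\sqrt d\,\ell^2)$ on which
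$$\Big\|\sum_{y\in S}\alpha_yz(\xi(y))\Big\|^2\ge(1-d^{-1/4})|\alpha|^2 .$$

Let $\mathcal P'$ be the projection onto the orthogonal complement of $\{\sum\alpha_y\varphi(\xi(y)):\alpha\in\mathcal U\}$. Then $\mathcal P'-\mathcal P$ is a projection of rank $o(d)$. Let $\Xi$ be the matrix with columns $\xi(y)$, $y\in S$. For $x\in\mathbb R^d$,
$$\|\mathcal P'(0,x)\|^2\ge(1-d^{-1/4})\min_\alpha\big(|\alpha|^2+|x-L\Xi\alpha|^2\big)=(1-d^{-1/4})\,x^\top(I+L^2\Xi\Xi^\top)^{-1}x .$$
Summing over an orthonormal basis gives
$$\frac{L^2}{d}\operatorname{tr}(\mathcal P\pi_2)\ge\psi(\Xi)-o(1),\qquad\text{where }\ \psi(\Xi)=\frac1d\operatorname{tr}(L^{-2}I+\Xi\Xi^\top)^{-1}.$$

The vector of singular values is $1$-Lipschitz in Frobenius norm, so $\psi$ is $O(d^{-1/2})$-Lipschitz. By (9), replacing the columns of $\Xi$ by the directions $y/|y|$ changes $\psi$ by $o(1)$.

For a fixed set of indices among the nearest points, $\psi$ of their directions is within $d^{-1/4}$ of its mean, except with probability $2e^{-d^{3/2}/C}$. There are only $e^{O(d\ell)}$ index sets of size $O(d)$. So w.h.p. this estimate holds for all of them, and in particular for $S$.

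By Lemma 3, $m/d=\alpha_*+o(1)$ with $\alpha_*=1+1/(2\rho)$. The Marchenko–Pastur law therefore gives
$$\psi(\Xi)=\int(L^{-2}+x)^{-1}\,d\mathrm{MP}_{\alpha_*}(x)+o(1).$$
As $L\to\infty$, the integral increases to $1/(\alpha_*-1)=2\rho$. Choosing $L$ so that it exceeds $2\rho-\delta/2$ proves the claim.

*Step 3: the polynomial.* In both cases, (8) is at least $(1-O(\delta))/\beta$. The function $\|\mathcal P\varphi(\omega)\|$ is $O(1)$-Lipschitz. Concentration and (7) show that w.h.p.
$$n_U^2:=\|\mathcal P\varphi(\xi(U))\|^2\ge(1-O(\delta))/\beta .$$
Define
$$p(y)=\langle\mathcal P\varphi(\xi(U)),\varphi(\xi(y))\rangle/n_U^2 .$$
Then $p(U)=1$ and $p=0$ on $S'$. We check that $2s|p|\le q$ on $\Pi\setminus S'$.

On that set, $|p(y)|\lesssim|\xi(y)|^2$. By (7), this suffices whenever $|\xi(y)|^2\ge1+C_1\ell/d$, for a large constant $C_1$. By (P1), w.h.p. only $d^{O(1)}$ points remain. For each of them, $\langle\varphi(\omega),\mathcal P\varphi(\xi(y))\rangle$ is a centered $O(1)$-Lipschitz function of $\omega$. A union bound and (7) give $|p(y)|\lesssim\sqrt{\ell/d}$ for all these points w.h.p. Hence
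$$2s|p(y)|\le O\big(R^2(\ell/d)^{3/2}\big)\le R^2d^{-5/4}\le q(y).$$

*Step 4: its quadratic part.* We have $B=R^{-2}A^{1/2}B_0A^{1/2}$, where $B_0=\pi_1\mathcal P\varphi(\xi(U))/n_U^2$ satisfies $\|B_0\|\le1/n_U$. Since $\|A^{1/2}B_0A^{1/2}\|\le\|B_0A\|$, Lemma 2 gives
$$\|B\|\le(1+O(\ell/d))\,(\|B_0\|+\|B_0F\|).$$
If $\rho>0$, then $\|B_0F\|\lesssim\|F\|\lesssim\sqrt{\ell/d}$.

If $\rho=0$, consider $\omega\mapsto\|(\mathcal Pz(\omega))F\|$. By (4), its mean square is at most $D^{-1}\sum_i\|H_iF\|^2=\|F\|^2/d\lesssim\ell/d$. It is also $O(\sqrt\ell)$-Lipschitz, so $\|B_0F\|\lesssim\ell/\sqrt d$ w.h.p.

In both cases $\|B\|^2\le(1+O(\delta))\beta$. ∎

*Proof of Theorem 2.* Lemma 3 gives the claim about $m$. By (P3),
$$\mathbb E[va]=1,\qquad\mathbb E[va^2]=V_d(\rho).\tag{10}$$
The variable $\tau=-d\log|\xi(U)|$ is standard exponential, and $s=R^2(1-|\xi(U)|^2)\le2R^2\tau/d$. Both for $\rho=0$ and for fixed $\rho>0$, direct substitution gives
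$$\frac{2\gamma\beta}{d^2}=\frac{1+O(1/d)}{\kappa}.$$
By Lemmas 2–5, there is an event $\mathcal G$ of probability at least $1-d^{-10}$ on which
$$v=\kappa\,(1+O(d^{-1/4})),\qquad\kappa a\le\tau':=(1+C\delta)\tau .$$
Here $C$ does not depend on $\delta$. By (P2), $\mathbb E[v\,\mathbb I_{\mathcal G^c}]\lesssim d^{-3}$. Put $\tilde a=\kappa a\,\mathbb I_{\mathcal G}$. Since $a\le1$ and $\kappa\lesssim d^2$, (10) becomes
$$\mathbb E\tilde a=1+O(d^{-1/4}),\qquad\kappa V_d(\rho)=\mathbb E\tilde a^2+O(d^{-1/4}).$$

Now $0\le\tilde a\le\tau'$, while $\mathbb E(\tau'-\tilde a)=O(\delta)$. By Cauchy–Schwarz,
$$0\le\mathbb E\tau'^2-\mathbb E\tilde a^2\le2\,\mathbb E[(\tau'-\tilde a)\tau']\le2\sqrt{\mathbb E(\tau'-\tilde a)\;\mathbb E\tau'^3}=O(\sqrt\delta).$$
As $\mathbb E\tau^2=2$, we obtain $\kappa V_d(\rho)=2+O(\sqrt\delta)$ for large $d$. For $\rho>0$, let $d\to\infty$ and then $\delta\to0$. For $\rho=0$, substitute $\delta=d^{-1/4}$ and $\kappa=(d^2+5d+2)/4$. ∎

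### D. Proof of Corollary 2.1

The excess classification risk equals $\mathbb E[\,|2\eta(X)-1|\,\mathbb I(\hat f(X)\ne f^*(X))]$. Where the two classifiers disagree, $|\eta-\frac12|\le|\hat\eta-\eta|$. The excess risk is therefore at most
$$2\,\mathbb E|\hat\eta(X)-\eta(X)|\le2\sqrt{\mathbb E(\hat\eta(X)-\eta(X))^2}.$$
Theorems 1 and 2 complete the proof. ∎
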